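# Online Learning for Traffic Navigation with Partial Market Share

Claude

*Autonomous unpublished manuscript*

## Abstract

A navigation platform routes only some of the drivers in a road network. The others are invisible to it, and they reroute in response to its recommendations. We determine how fast such a platform can learn to route its users at equilibrium. The cost functions and the outside demand are unknown, requests change arbitrarily, and the only data are noisy travel times reported by the platform's own users. Let $W$ bound the traffic per step, let $T$ be a sufficiently long horizon, and let $\rho$ be the platform's smallest market share on an origin-destination (o-d) pair. We give a polynomial-time algorithm whose regret, for all monotone Lipschitz cost functions, is
$$\min\{\sqrt{WT/\rho},\ (WT)^{2/3}\}$$
up to logarithmic factors and factors polynomial in the network size. If weak pseudorandom functions exist in $\mathsf{NC}^1$, this rate is optimal among polynomial-time algorithms for every $\rho$, even on planar networks with affine costs. With unlimited computation and polynomial costs, the optimal rate is $\sqrt{WT}$ for every $\rho$, including $\rho=0$. Thus a low market share slows learning, and it does so for computational reasons.

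**Keywords:** Online learning, Congestion games, Unobserved traffic, Computational-statistical gaps

## 1. Introduction

A navigation platform observes travel times only where it sends its users. Gollapudi et al. (2023) formalized this feedback and obtained $\tilde O(\sqrt T)$ regret for affine costs and changing demand. They related their bound to the observation that platforms with a higher market share predict travel times better. In their model, however, every driver uses the platform, so the load of each edge is known and its cost function can be fitted by regression.

When other drivers are present, the platform does not know the load. Nor can it treat their traffic as a fixed offset, since sending users onto one road displaces other drivers onto roads that it may never observe. *Can a platform learn to route its users amid selfish traffic that it cannot see, and how does its market share determine the speed of learning?*

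We study this question for equilibrium routing. In each step the platform routes its requests, the remaining *background* traffic settles into a Wardrop equilibrium around them, and the users report noisy travel times. Regret is the accumulated gap in the potential function, measured against the equilibrium of each step.

We prove a regret bound for an algorithm that solves one linear program per step (Theorem 6), a better bound for an exponential-time algorithm (Theorem 8), and lower bounds matching both (Theorem 10). For polynomial costs of fixed degree and $T\ge\min\{W/\rho,W^2\}$, the optimal worst-case regret is as follows, up to logarithms and polynomial factors in the network size.

| Smallest market share | Unlimited computation | Polynomial time |
|---|---|---|
| $\rho\ge (WT)^{-1/3}$ | $\sqrt{WT}$ | $\sqrt{WT/\rho}$ |
| $\rho< (WT)^{-1/3}$ | $\sqrt{WT}$ | $(WT)^{2/3}$ |

Only the lower bound in the last column uses a cryptographic assumption. The polynomial-time algorithm needs no parametric form for the costs. We know of no earlier polynomial-time algorithm with sublinear regret under changing requests and unobserved selfish traffic.

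Our analysis draws on three lines of work.

(1) Fitting demands and costs to an observed equilibrium is a classical inverse problem, often posed as a bilevel program (Yang et al., 1992; see also Bertsimas et al., 2015). Online inverse optimization instead bounds regret by a quantity that is linear in the unknowns (Bärmann et al., 2017; Gollapudi et al., 2021; Sakaue et al., 2025). We follow this principle, but we do not observe the decisions of the other drivers. Our main inequality bounds regret by the error in predicted travel times, multiplied by the true excess demand at the predicted times (Lemma 3). This excess demand is linear in the background demand and in the *inverse* cost functions. The resulting update resembles the Isotron of Kalai and Sastry (2009), and it uses importance-weighted exponential weights as in Auer et al. (2002).

(2) Our exponential-time algorithm adapts the reduction from bandits to regression through a logarithmic barrier (Foster and Rakhlin, 2020; Foster et al., 2020). Its estimation bound uses the posterior argument of Zhang (2006).

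(3) Cryptographic hardness of learning formulas goes back to Kearns and Valiant (1994). Trade-offs between data and computation appear in Decatur et al. (1999) and Shalev-Shwartz et al. (2012), and related separations for reinforcement learning appear in Kane et al. (2022) and Golowich et al. (2024). In our construction, the background drivers evaluate a pseudorandom function by choosing shortest routes. The platform can watch them do so only by paying for detours. The exponent $2/3$ then arises as it does in partial monitoring (Cesa-Bianchi et al., 2006).

Our problem also relates to learning equilibria of a fixed routing game (Blum et al., 2006; Vu et al., 2022; Cui et al., 2022; Michou et al., 2026). In our setting the equilibrium can change completely from one step to the next. Macault et al. (2022) study asymptotic social learning under random demand. Partial control of traffic is considered by Guo et al. (2026), who learn traveler compliance through approximate dynamic programming, and by Wang and Anastasopoulos (2026), who analyze equilibria among competing platforms.

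## 2. The Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed network with $m\ge2$ edges and a set $I$ of o-d pairs. A *route* is a walk from origin to destination that uses no edge more than twice, and loads count multiplicities. A user can therefore be sent through any given edge. Remark 12 shows that efficient algorithms need this freedom.

In step $t\in[T]$, pair $i$ has $N_i^t$ users and $H_i^t=h_iZ_i^t$ background drivers. The factors $h_i\in[0,1]$ are unknown. The platform sees $N_i^t$ and the profile $Z_i^t$ at the start of the step, and both may depend arbitrarily on the past. A constant profile models a fixed unknown o-d matrix, and a profile proportional to $N_i^t$ models unknown market shares. For known $W\ge1$ and $\rho\in[0,1]$, we assume
$$N^t:=\sum_iN_i^t\ge1,\qquad \sum_i(N_i^t+Z_i^t)\le W,\qquad N_i^t\ge\rho\,(N_i^t+H_i^t)\quad\forall i.\tag{1}$$
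The case $\rho=0$ allows o-d pairs with no users, and then we read $1/\rho$ as $\infty$.

Traffic is divisible. Let $Q^t$ and $Y^t$ be the sets of edge loads obtained by routing the users and the background drivers, respectively. Each edge has an unknown continuous nondecreasing cost function $\ell_e:[0,2W]\to[0,1]$. For an integer $\Lambda\ge1$, we call the costs *$\Lambda$-regular* if they are $(\Lambda/W)$-Lipschitz. Affine costs are $1$-regular.

The platform routes its users, producing a load $w^t\in Q^t$. The background drivers then take shortest routes. That is, their load $y^t\in Y^t$ satisfies
$$\langle c^t,y^t\rangle\le\langle c^t,y\rangle\quad\forall y\in Y^t,\qquad\text{where } z^t=w^t+y^t,\quad c_e^t=\ell_e(z_e^t).\tag{2}$$
On edge $e$, the platform receives $K_e^t$ reports. The number $K_e^t$ is $w_e^t$ rounded up or down at random with mean $w_e^t$, independently across edges. Given these numbers, the reports $c_{e,k}^t\in[0,1]$ are independent with mean $c_e^t$. The platform never observes $y^t$. We write $\mathbb E_t$ for expectation given everything that precedes the rounding and the reports of step $t$.

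The Wardrop equilibria of all traffic are the minimizers over $Q^t+Y^t$ of the potential of Beckmann et al. (1956),
$$\Phi(z)=\sum_e\int_0^{z_e}\ell_e(s)\,ds.$$
Let $z^{t\dagger}=w^{t\dagger}+y^{t\dagger}$ be a minimizer. The regret is
$$R=\sum_{t=1}^Tr^t,\qquad r^t=\Phi(z^t)-\Phi(z^{t\dagger}).$$
For $\rho=1$, this is the equilibrium routing problem of Gollapudi et al. (2023), with divisible traffic, bounded reports, and a bound on total traffic in place of edge capacities.

**Remark 1** *The regret controls the users' incentives to deviate. Let $w'$ put every user on a shortest path for $c^t$, and let $D=\langle c^t,w^t-w'\rangle\le 2mW$ be their total excess travel time. For $\Lambda$-regular costs and $s\in[0,1]$,*
$$\Phi(z^t+s(w'-w^t))\le\Phi(z^t)-sD+2\Lambda mWs^2.$$
*Taking $s=D/(4\Lambda mW)$ gives $D^2\le8\Lambda mW\,r^t$.*

*Polynomial time* means polynomial in $m$, $W$, $T$ and the length of the rational inputs. Throughout, we write
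$$\psi=\min\{\sqrt{WT/\rho},\ (WT)^{2/3}\}.$$

## 3. Algorithms and Computation

We first describe the estimates kept by the polynomial-time algorithm. Let $J=\lceil mWT\rceil$ and $B=3W$.

For each edge, the algorithm keeps a positive distribution $\mu_e^t$ on $[J]$. It represents the nondecreasing step function on $[0,B]$ that takes the value $j/J$ on an interval of length $B\mu_{e,j}^t$. For each o-d pair, it keeps a positive distribution $\nu_i^t$ over the demand forecasts
$$H_{i,j}^t=\min\Big\{\frac{j-1}{J}Z_i^t,\ \frac{1-\rho}{\rho}N_i^t\Big\},\qquad j\in[J],$$
where the second term is omitted if $\rho=0$. Let $\hat H_i^t=\sum_j\nu_{i,j}^tH_{i,j}^t$.

An equilibrium of the estimated model solves the following linear program. Its variables are $a_{e,j}\in[0,1]$ and, for each pair $i$, a unit edge flow $f_i\ge0$ from origin to destination:
$$\min_{f,a}\ B\sum_{e,j}\frac jJ\,\mu_{e,j}^ta_{e,j}\qquad\text{s.t.}\quad\sum_i(N_i^t+\hat H_i^t)f_{i,e}\le B\sum_j\mu_{e,j}^ta_{e,j}\quad\forall e.\tag{3}$$

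**Lemma 2** *One can compute in polynomial time an optimal solution $(f^t,a^t)$ of (3) and multipliers $p^t\in[0,1]^{\mathcal E}$ such that:*

*(a) every constraint displayed in (3) is tight;*

*(b) each $f_i^t$ is a mixture of simple paths that are shortest for $p^t$;*

*(c) $a_{e,j}^t=1$ if $j/J<p_e^t$, and $a_{e,j}^t=0$ if $j/J>p_e^t$.*

The multipliers $p^t$ are the predicted travel times. The predicted user, background and total loads are
$$x^t=\sum_iN_i^tf_i^t,\qquad\hat y^t=\sum_i\hat H_i^tf_i^t,\qquad\hat u_e^t=B\sum_j\mu_{e,j}^ta_{e,j}^t=x_e^t+\hat y_e^t.$$

For the analysis, we define the corresponding quantities in the true model. Extend $\ell_e$ linearly on $[2W,B]$ so that $\ell_e(B)=1$. This preserves $\Lambda$-regularity. Let $\ell_e^\circ=\max\{1,\lceil J\ell_e\rceil\}/J$, and let $B\mu_{e,j}^*$ be the length of the set on which $\ell_e^\circ=j/J$. Define
$$u_e^t=B\sum_j\mu_{e,j}^*a_{e,j}^t,\qquad\tilde y^t=\sum_iH_i^tf_i^t,\qquad\delta^t=c^t-p^t,$$
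and
$$G^t=\langle\delta^t,\ w^t+\tilde y^t-u^t\rangle.$$
Up to rounding, $u_e^t$ is the load that edge $e$ can really carry at travel time $p_e^t$. Thus $w^t+\tilde y^t-u^t$ is the true excess demand at the predicted times. The next lemma is the central step of the analysis.

**Lemma 3** *For any choice of $w^t\in Q^t$:*

*(a) $r^t\le G^t+\|w^t-x^t\|_1+3/T$;*

*(b) if the costs are $\Lambda$-regular, then $\sum_ew_e^t(\delta_e^t)^2\le2\Lambda\,(G^t+5/T)$.*

The platform cannot evaluate $G^t$. However, the excess demand is affine in $(\mu^*,H^t)$, and when $w^t=x^t$ it vanishes at $(\mu^t,\hat H^t)$. So $\sum_tG^t$ is essentially the regret of an online *linear* problem, for which it suffices to estimate $\delta^t$.

This requires some users on every edge. Assume $T\ge\min\{W/\rho,W^2\}$, which is equivalent to $\psi\le T$. Choose a power of two $\gamma$, and set $\kappa$ and $\eta$, as follows:
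$$\frac{\psi}{4T}\le\gamma\le\frac{\psi}{2T},\qquad\kappa=m\min\Big\{\frac2\rho,\frac W\gamma\Big\},\qquad\eta=\frac{\gamma}{4\Lambda\kappa}.\tag{4}$$
In particular, $\gamma\le1/2$. For each pair $i$ and edge $e$, fix a *probing route* that follows a simple path to the tail of $e$, crosses $e$, and follows a simple path to the destination. The platform spreads a fraction $\gamma/N^t$ of each pair's users equally over its $m$ probing routes, and sends the rest along $f_i^t$. Given the resulting load $w^t$ and the reports, it computes
$$g_e^t=\frac1{w_e^t}\sum_{k=1}^{K_e^t}(c_{e,k}^t-p_e^t).\tag{5}$$

**Lemma 4** *We have $\|w^t-x^t\|_1\le2m\gamma$, $\ \eta|g_e^t|\le1$, $\ \mathbb E_tg^t=\delta^t$, and*
$$\mathbb E_t\sum_e\hat u_e^t(g_e^t)^2\le\kappa\Big(m+\sum_ew_e^t(\delta_e^t)^2\Big).$$

Market share enters through $\kappa$. In the estimated model, users and background drivers of the same pair take the same paths. Hence the users cover the predicted background traffic in proportion $\rho$ without any probing.

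---
**Algorithm 1** Learning from errors in predicted travel times

1. **Input:** the network, $W,T,\rho,\Lambda$. Set $\gamma,\kappa,\eta$ by (4).
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Set $\mu_{e,j}^t\propto\exp(-\sum_{s<t}l_{e,j}^s)$ and $\nu_{i,j}^t\propto\exp(-\sum_{s<t}l_{i,j}^s)$.
4. &emsp;Round each distribution to a positive one with $O(\log(JT))$-bit entries, within $\ell_1$ distance $1/T$.
5. &emsp;Observe $(N_i^t,Z_i^t)_{i\in I}$ and compute $(f^t,a^t,p^t)$ by Lemma 2.
6. &emsp;Route the users as described above, and compute $g^t$ by (5).
7. &emsp;Set $l_{e,j}^t=\eta\,g_e^ta_{e,j}^t$ and $l_{i,j}^t=-\frac{\eta}{mW}H_{i,j}^t\langle g^t,f_i^t\rangle$.
---

The rounding in line 4 keeps the size of every linear program polynomial, so Algorithm 1 runs in polynomial time.

Our second algorithm ignores running time. It applies to costs of degree at most $d\geq 1$,
$$\ell_e(z)=\sum_{j=0}^d\theta_{e,j}\Big(\frac z{2W}\Big)^j,\qquad\theta_{e,j}\ge0,\quad\sum_j\theta_{e,j}\le1,\tag{6}$$
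which include affine costs and the Bureau of Public Roads functions. Let $J'=\lceil36d^2m^2WT\rceil$, and let $\Omega$ be the set of models $\omega=(\theta,h)$ whose entries are multiples of $1/J'$. Write $\ell_\omega$, $\Phi_\omega$ and $Y_\omega^t$ for the costs, potential and background loads of $\omega$. Let $\bar N\le W$ be a known upper bound on $N^t$, and set
$$L=1+\ln|\Omega|=O\big((dm+|I|)\log(dmWT)\big),\qquad\lambda=\sqrt{\bar NL/(mT)}.$$

---
**Algorithm 2** Averaging over models

1. Let $P^1$ be uniform on $\Omega$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp;Let $(w^t,(y_\omega^t)_\omega)$ minimize $\sum_\omega P^t(\omega)\Phi_\omega(w+y_\omega)-\lambda\sum_e\ln w_e$ over $w\in Q^t$ and $y_\omega\in Y_\omega^t$.
4. &emsp;Route the users according to $w^t$, and set $c_{\omega,e}^t=\ell_{\omega,e}(w_e^t+y_{\omega,e}^t)$.
5. &emsp;Set $P^{t+1}(\omega)\propto P^t(\omega)\exp\big(-\sum_{e,k}(c_{e,k}^t-c_{\omega,e}^t)^2\big)$.
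---

**Lemma 5** *Suppose the costs have the form (6), and let $D_\omega^t=\sum_ew_e^t(c_e^t-c_{\omega,e}^t)^2$. Under Algorithm 2,*
$$\mathbb E\sum_t\sum_\omega P^t(\omega)\min\{1,D_\omega^t\}\le5L.$$

## 4. Regret Analysis

We begin with the polynomial-time guarantee.

**Theorem 6** *Let $T\ge\min\{W/\rho,W^2\}$. If the costs are $\Lambda$-regular, Algorithm 1 satisfies*
$$\mathbb E R=O\Big(\Lambda|I|m^2\log(mWT)\cdot\min\{\sqrt{WT/\rho},\ (WT)^{2/3}\}\Big).$$
*For arbitrary continuous nondecreasing costs, the same bound holds when the algorithm is run with $\Lambda=\lceil\sqrt W\rceil$.*

A platform with a positive share of every o-d pair therefore retains $\sqrt T$ regret. Regret remains sublinear even if there are pairs on which it has no users. The algorithm need not identify the costs or the background demand. For $\Lambda$-regular costs, the proof also bounds the expected squared prediction error $\sum_{t,e}w_e^t(c_e^t-p_e^t)^2$ by $O(\Lambda)$ times the same expression.

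*Proof of Theorem 6.* For each pair, choose $j_i^*$ with $0\le h_i-(j_i^*-1)/J\le1/J$. By (1), we have $|H_i^t-H_{i,j_i^*}^t|\le Z_i^t/J$. Hence $y^{*t}=\sum_iH_{i,j_i^*}^tf_i^t$ satisfies
$$\|\tilde y^t-y^{*t}\|_1\le mW/J\le1/T.$$

By Lemma 4, all losses in line 7 lie in $[-1,1]$. We apply the exponential weights inequality (Lemma 13 in the appendix) to edge $e$ with comparator $\mu_e^*$, and multiply by $B/\eta$. Since $(a_{e,j}^t)^2\le a_{e,j}^t$, this gives
$$\sum_tg_e^t(\hat u_e^t-u_e^t)\le\frac{B(\ln J+2)}\eta+\eta\sum_t\hat u_e^t(g_e^t)^2.\tag{7}$$
Next we apply it to pair $i$ with comparator $j_i^*$, and multiply by $mW/\eta$. Since $H_{i,j}^t\le W$ and $\langle g^t,f_i^t\rangle^2\le m\sum_ef_{i,e}^t(g_e^t)^2$, this gives
$$\sum_t(H_{i,j_i^*}^t-\hat H_i^t)\langle g^t,f_i^t\rangle\le\frac{mW(\ln J+2)}\eta+\eta\sum_{t,e}\hat H_i^tf_{i,e}^t(g_e^t)^2.\tag{8}$$
Let $M=4|I|mW(\ln J+2)/\eta$. We sum (7) over edges and (8) over pairs, and use $\hat u^t=x^t+\hat y^t$:
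$$\sum_t\langle g^t,\ x^t+y^{*t}-u^t\rangle\le M+2\eta\sum_{t,e}\hat u_e^t(g_e^t)^2.\tag{9}$$

The vectors $x^t,y^{*t},u^t,\hat u^t$ are determined before the reports of step $t$. Moreover, $|\delta_e^t|\le1$ implies
$$G^t\le\langle\delta^t,x^t+y^{*t}-u^t\rangle+2m\gamma+1/T.$$
Write $S=\mathbb E\sum_tG^t$ and $V=\mathbb E\sum_{t,e}w_e^t(\delta_e^t)^2$. Taking expectations in (9), and using Lemma 4 with $2\eta\kappa=\gamma/(2\Lambda)$, we obtain
$$S\le M+3m\gamma T+1+\frac{\gamma}{2\Lambda}V.\tag{10}$$

For $\Lambda$-regular costs, Lemma 3(b) gives $0\le V\le2\Lambda(S+5)$. Since $\gamma\le1/2$, the last term of (10) is then at most $(S+5)/2$. For general costs, $V\le2mWT\le2m\Lambda^2T$, so that term is at most $\Lambda m\gamma T$. In both cases, Lemma 3(a) yields
$$\mathbb ER\le S+2m\gamma T+3=O(M+\Lambda m\gamma T+1).$$

Finally, (4) gives $\gamma T\le\psi/2$ and
$$\frac W\eta=\frac{4\Lambda\kappa W}{\gamma}\le4\Lambda m\min\Big\{\frac{8WT}{\rho\psi},\frac{16(WT)^2}{\psi^2}\Big\}\le64\Lambda m\psi.$$
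The last step holds because either $\psi^2=WT/\rho$ or $\psi^3=(WT)^2$. Substituting into $M$ and using $\psi\ge1$ completes the proof. □

**Remark 7** *The proof extends in two ways.*

*(i) Suppose the background drivers are only near equilibrium, so that (2) holds with additive error $\varepsilon^t$. Then Lemma 3 holds with $G^t+\varepsilon^t$ in place of $G^t$, and the bound grows by at most $2\,\mathbb E\sum_t\varepsilon^t$.*

*(ii) Suppose sensors supply one report per edge in every step. Take $\gamma=0$ and $\eta=T^{-1/2}$, and let $g_e^t$ be the sensor report minus $p_e^t$. Then (9) and Lemma 3(a) give regret $O(|I|mW\sqrt T\log J)$ for every $\rho$.*

The next theorem shows that unlimited computation also removes the dependence on $\rho$.

**Theorem 8** *For costs of the form (6), every $T$, and every $\rho\in[0,1]$, Algorithm 2 satisfies*
$$\mathbb ER\le7\sqrt{m\bar NTL}+10m\bar NL.$$

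Here the volume of background traffic appears only inside the logarithm in $L$.

*Proof of Theorem 8.* Fix a step and drop the index $t$. Convexity of $\Phi$ and (2) give
$$r\le\langle c,z-z^\dagger\rangle\le\langle c,w-w^\dagger\rangle.$$
The barrier ensures $w_e>0$ for every $e$. First-order optimality of $w$ in line 3 gives
$$\sum_\omega P(\omega)\langle c_\omega,w-w^\dagger\rangle\le\lambda\sum_e\Big(1-\frac{w_e^\dagger}{w_e}\Big).\tag{11}$$

For any real $s$, we have $|s|\le\lambda/w_e+w_es^2/(4\lambda)$. Apply this with $s=c_e-c_{\omega,e}$, multiply by $w_e+w_e^\dagger\le4\bar N$, and sum over edges:
$$\langle c-c_\omega,w-w^\dagger\rangle\le\lambda\sum_e\Big(1+\frac{w_e^\dagger}{w_e}\Big)+\frac{\bar N}\lambda D_\omega.$$
The left side is also at most $2m\bar N$. We may therefore replace the last term by $(\bar N/\lambda+2m\bar N)\min\{1,D_\omega\}$. Averaging over $\omega$ and adding (11), we get
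$$r\le2\lambda m+\Big(\frac{\bar N}\lambda+2m\bar N\Big)\sum_\omega P(\omega)\min\{1,D_\omega\}.$$
Summing over $t$ and applying Lemma 5 proves the theorem. □

## 5. Lower Bounds in Planar Networks

We now show that both rates are optimal. For the polynomial-time rate, we assume the existence of weak pseudorandom functions in $\mathsf{NC}^1$.

**Assumption 9** *There are distributions $\mathcal F_n$ over functions $\{0,1\}^n\to\{0,1\}$, each computed by a fan-in-two circuit of depth $O(\log n)$, with the following property. Draw $F\sim\mathcal F_n$ and independent uniform $X^t\in\{0,1\}^n$ and $U^t\in\{0,1\}$. For every polynomially bounded $T$, polynomial-size circuits distinguish $(X^t,F(X^t))_{t\le T}$ from $(X^t,U^t)_{t\le T}$ with advantage $o(1)$.*

This assumption follows from the hardness, for polynomial-size circuits, of either factoring Blum integers or the decisional Diffie–Hellman problem (Naor and Reingold, 2004). It also follows from lattice assumptions (Banerjee et al., 2012).

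**Theorem 10**

*(i) For all $W,T,\rho$ and every algorithm, there is an instance with three edges and constant costs on which $\mathbb ER\ge\sqrt{WT}/40$.*

*(ii) Under Assumption 9, there are planar networks $\mathcal G_n$ with $n\le m\le\mathrm{poly}(n)$ edges for which the following holds. Let $W\ge4m^2$ and $T$ be polynomially bounded integer functions of $n$, and let $\rho\in[0,1/20]$ be rational with polynomial length. For every polynomial-time algorithm and all large $n$, some instance on $\mathcal G_n$ has*
$$\mathbb ER\ge10^{-5}m^{-5}\min\{\sqrt{WT/\rho},\ (WT)^{2/3}\}.$$
*The instance has affine costs with a common known slope, i.i.d. requests, and a known constant background demand on one o-d pair.*

For $\rho>1/20$, part (i) already matches $\psi$ up to a constant. In part (ii), $T$ can be any fixed power of $m$. Hence, for $\rho=0$ and any $\varepsilon>0$, no polynomial-time algorithm has regret $\mathrm{poly}(m,W)\,T^{2/3-\varepsilon}$, although Algorithm 2 has regret $\mathrm{poly}(m)\,\tilde O(\sqrt{WT})$.

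**The network.** Fix $F$ in the support of $\mathcal F_n$. For $b\in\{0,1\}$, write the predicate $[F(X)=b]$ as a formula with negations only at the leaves. Using $\phi=\phi\wedge\phi=\phi\vee\phi$, pad it to a complete binary tree of depth $O(\log n)$ with alternating levels of AND and OR. The shape of this tree depends only on $n$.

Following Shannon (1938), convert AND to series composition and OR to parallel composition. Replace each leaf by $2n$ parallel two-edge paths, one for each literal. On the path of a given literal:

- the first edge is an *input gate*, which is *closed* if the literal is false at $X$;
- the second edge is a *key gate*, which is *closed* unless the literal labels this leaf.

The resulting network has a path without closed gates if and only if $F(X)=b$. The graph itself does not depend on $F$.

Place the network for $b$ between a common source $s$ and a node $v_b$. Add nodes $s'$ and $\tau$, and six *outer* edges:
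$$(s',v_0),\quad(s',v_1),\quad(v_0,\tau),\quad(v_1,\tau),\quad(\tau,s),\quad(\tau,s').$$
This defines $\mathcal G_n$. It is a wheel with hub $\tau$ in which two rim edges are replaced by series-parallel networks. Hence it is planar. It is also strongly connected and has $m\ge14$.

A route is a *detour* if it uses an edge leaving $\tau$, and is *direct* otherwise. Since the trees are complete, the nodes have levels such that the edges leaving $\tau$ go down and every other edge goes up one level. Thus all direct routes of a pair have the same number of edges, and every detour has more.

**The instance.** Let $A=W/(4m^2)\ge1$, and let $\Delta$ be a power of two with
$$\frac{\psi}{2000\,m^3WT}\le\Delta\le\frac{\psi}{1000\,m^3WT}.\tag{12}$$
The costs are
$$\ell_e(z)=\frac14+\frac{\Delta z}A+15m\Delta\cdot\mathbf 1[e\text{ is a closed key gate}].$$
On $[0,2W]$ they take values in $[1/4,1/4+\beta]$, where $\beta=10m^2\Delta\le1/(100m)$. Reports are Bernoulli.

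In step $t$, draw $X^t$ uniformly. The demand consists of:

- $15mA$ users between the endpoints of each input gate closed at $X^t$;
- $A$ users from $s'$ to $\tau$;
- $20\rho A\le A$ users and $10A$ background drivers from $s$ to $\tau$.

We take $Z^t=H^t$. At most $m/4$ input gates are closed, so the total demand is at most $(15m^2/4+12)A\le W$. The other conditions in (1) also hold.

Let $\sigma^t$ be the mass of users sent on detours. The pair $(s',\tau)$ has two direct routes, through $v_0$ and through $v_1$. Define the platform's *guess* $\hat b^t$ as the index of the one that carries fewer users of this pair, with ties broken in favor of $0$.

**Lemma 11** *Let $b^t=F(X^t)$. Then:*

*(a) $r^t\ge\sigma^t/8$;*

*(b) if $\sigma^t\le A$, all background drivers take direct routes through $v_{b^t}$ that avoid closed gates;*

*(c) if $\hat b^t\ne b^t$, then $r^t\ge\Delta A/2$.*

*Proof of Theorem 10.* (i) Take two parallel edges $e_0,e_1$ from $s$ to $\tau$ and one return edge. There are $W$ users from $s$ to $\tau$ and no background drivers. Let $\Delta_0=1/(10\sqrt{WT})$. In instance $b$, edge $e_b$ costs $1/2-\Delta_0$, the other edges cost $1/2$, and reports are Bernoulli.

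The expected number of reports on $e_0$ and $e_1$ is at most $4WT$. Each contributes at most $5\Delta_0^2$ to the KL divergence between the instances. By Pinsker's inequality, their total variation distance is at most $1/2$. Let $\alpha\in[0,1]$ be the fraction of all users sent on the one-edge route $e_0$. The expected regrets in the two instances sum to at least
$$\Delta_0WT\,\big(\mathbb E_{b=0}[1-\alpha]+\mathbb E_{b=1}[\alpha]\big)\ge\Delta_0WT/2.$$
So one of them is at least $\sqrt{WT}/40$.

(ii) Let $\bar R$ be the expected regret when $F\sim\mathcal F_n$. We show that $\bar R>\Delta AT/10$ for all large $n$. This suffices, because $\Delta AT/10\ge\psi/(80000\,m^5)$.

Suppose instead that $\bar R\le\Delta AT/10$ for infinitely many $n$. By Lemma 11(c), the guess at a uniformly random step is then wrong with probability at most $1/5$.

We simulate the algorithm from labeled examples $(X^t,b^t)_{t\le T}$ alone. The requests are computed from $X^t$. After the algorithm chooses $w^t$, we draw the numbers $K_e^t$ as in the model and return Bernoulli reports with mean
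$$c_e^{t,\mathrm{sim}}=\frac14+\frac{\Delta w_e^t}A+10\Delta\cdot\mathbf 1[e=(v_{b^t},\tau)]\ \in\ \Big[\frac14,\frac14+\beta\Big].$$

We compare this simulation with the real process when $b^t=F(X^t)$. If $\sigma^t\le A$, Lemma 11(b) shows that $c_e^{t,\mathrm{sim}}=c_e^t$ on all closed input gates and all outer edges. Every other edge carries at most $20\rho A+2\sigma^t$ users. If $\sigma^t>A$, then $\sum_ew_e^t\le2mW<8m^3\sigma^t$. In both cases,
$$\sum_ew_e^t\,\mathbf 1[c_e^t\ne c_e^{t,\mathrm{sim}}]\le20m\rho A+8m^3\sigma^t.$$

Bernoulli laws with means $q,q'\in[1/4,1/4+\beta]$ have KL divergence at most $(q-q')^2/(q'(1-q'))\le6\beta^2$. By Lemma 11(a), $\mathbb E\sum_t\sigma^t\le8\bar R$ in the real process. We apply the chain rule to the joint law of $F$, the inputs, the algorithm's random bits, and the feedback:
$$\begin{aligned}\mathrm{KL}(\text{real}\,\|\,\text{simulated})&\le6\beta^2\,(20m\rho AT+64m^3\bar R)\\&\le3000\,m^3\Delta^2\rho WT+960\,m^5\Delta^3WT\ <\ 10^{-3}.\end{aligned}$$
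The last step uses (12) and $\psi/(WT)=\min\{(\rho WT)^{-1/2},(WT)^{-1/3}\}$.

By Pinsker's inequality, the simulated guess at a random step is wrong with probability at most $1/5+0.03$. If the labels are instead independent uniform bits, it is wrong with probability $1/2$, because $\hat b^t$ is chosen before $b^t$ is used. The simulation runs in polynomial time with negligible sampling error. It thus yields a polynomial-size distinguisher with advantage at least $1/4$ for infinitely many $n$, contradicting Assumption 9. □

**Remark 12** *Suppose the platform may recommend only simple paths, and $\rho=0$. Every simple route of a requested pair in $\mathcal G_n$ is direct, so $\sigma^t=0$ and the simulation is exact. We can then take $\Delta=1/(1000m^3)$, which shows that polynomial-time algorithms have linear regret $\Omega(WT/m^5)$. Theorem 8 remains valid under this restriction, with the same proof, if the barrier includes only the edges that the current users can take.*

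## 6. Concluding Remarks

We have determined the regret rates of equilibrium routing amid unobserved selfish traffic, with and without a polynomial bound on running time. For polynomial costs, the users' reports always contain enough information for $\sqrt T$ regret. In the worst case, an efficient platform also needs reports from the roads taken by the other drivers, which it can obtain through market share, detours or sensors.

Several questions remain. The powers of $m$ in our bounds do not match. The parameter $\rho$ is the share on the least covered o-d pair, and better bounds may hold when all shares are equal. Theorem 8 is limited to polynomial costs. Finally, we have treated only the equilibrium objective. Minimizing social cost in the presence of selfish traffic is NP-hard even when all data are known (Roughgarden, 2004), so it calls for an approximate benchmark.

## Appendix A. Proof of Lemmas

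We omit the index $t$ when the step is fixed.

*Proof of Lemma 2.* Program (3) is feasible, since routing along simple paths loads each edge by at most $W<B$. Compute an optimal solution and optimal multipliers $p\ge0$.

Every $a_{e,j}$ has a positive objective coefficient. A slack constraint would let us lower one of these variables, which proves (a). For the same reason, $f_i$ contains no cycle when $N_i+\hat H_i>0$. So it is a mixture of simple paths, and the total load on each edge is at most $W$.

The optimal solution minimizes the Lagrangian
$$B\sum_{e,j}\mu_{e,j}a_{e,j}\Big(\frac jJ-p_e\Big)+\sum_i(N_i+\hat H_i)\langle p,f_i\rangle.$$
This gives (c), and it gives (b) for pairs with $N_i+\hat H_i>0$. For any other pair, replace $f_i$ by a shortest simple path. Finally, if $p_e>1$, then (a) and (c) force the load on $e$ to be $B>W$, a contradiction. □

*Proof of Lemma 3.* By Lemma 2(c), $u_e$ lies between the lengths of the sets $\{\ell_e^\circ<p_e\}$ and $\{\ell_e^\circ\le p_e\}$. Both sets are initial intervals of $[0,B]$, and $\ell_e\le\ell_e^\circ\le\ell_e+1/J$. Therefore
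$$\ell_e(s)\le p_e\ \text{ for }s<u_e,\qquad\ell_e(s)\ge p_e-1/J\ \text{ for }s>u_e.\tag{13}$$

(a) Integrating (13) between $u_e$ and $z_e^\dagger$ gives
$$\Phi(u)-\Phi(z^\dagger)\le\langle p,u-z^\dagger\rangle+mB/J.$$
Convexity gives $\Phi(z)-\Phi(u)\le\langle c,z-u\rangle$. Since $\tilde y\in Y$, condition (2) implies $\langle c,z\rangle\le\langle c,w+\tilde y\rangle$. Since $x+\tilde y$ routes the entire true demand on paths shortest for $p$, we have $\langle p,z^\dagger\rangle\ge\langle p,x+\tilde y\rangle$. Combining these inequalities,
$$r\le\langle c,w+\tilde y-u\rangle-\langle p,x+\tilde y-u\rangle+\frac{mB}J=G+\langle p,w-x\rangle+\frac{mB}J.$$
The claim follows from $p\in[0,1]^{\mathcal E}$ and $mB/J\le3/T$.

(b) We first show that, for every edge,
$$w_e\delta_e^2\le2\Lambda\big(\delta_e(z_e-u_e)+5W/J\big).\tag{14}$$

Suppose $\ell_e(u_e)>p_e$. Then (13) and continuity force $u_e=0$. Hence $0\le\delta_e\le1$ and $w_e\delta_e^2\le z_e\delta_e$, which gives (14).

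Otherwise, $\epsilon=p_e-\ell_e(u_e)$ lies in $[0,1/J]$. This follows from (13) and continuity if $u_e<B$, and from $\ell_e(B)=1$ if $u_e=B$. Put $\delta'=\ell_e(z_e)-\ell_e(u_e)=\delta_e+\epsilon$. Monotonicity and regularity give $W\delta'^2\le\Lambda\delta'(z_e-u_e)$. We also have $\delta_e^2\le\delta'^2+2/J$. Since $w_e\le2W$,
$$w_e\delta_e^2\le2\Lambda\delta'(z_e-u_e)+\frac{4W}J\le2\Lambda\Big(\delta_e(z_e-u_e)+\frac{3W}J\Big)+\frac{4W}J,$$
which again gives (14).

Now $\langle c,y\rangle\le\langle c,\tilde y\rangle$ by (2), and $\langle p,y\rangle\ge\langle p,\tilde y\rangle$ by Lemma 2(b). Thus $\langle\delta,z-u\rangle\le G$. Summing (14) over edges proves (b). □

*Proof of Lemma 4.* The probing routes carry a total mass $\gamma$, and $\gamma/N^t\le1/2$. Hence
$$|w_e-x_e|\le2\gamma,\qquad w_e\ge\gamma/m,\qquad w_e\ge x_e/2.$$
The first inequality proves the first claim. The second gives $|g_e|\le1+1/w_e\le2m/\gamma$. Since $\kappa\ge2m$, it follows that $\eta|g_e|\le1$.

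The identity $\mathbb E_tK_e=w_e$ gives $\mathbb E_tg_e=\delta_e$. The variable $K_e$ is a sum of independent Bernoulli variables, so $\mathbb E_t[K_e(K_e-1)]\le w_e^2$. Expanding the square in (5), we obtain
$$\mathbb E_tg_e^2\le\delta_e^2+1/w_e.$$

It remains to show that $\hat u_e\le\kappa w_e$. We have $\hat u_e\le W\le(mW/\gamma)w_e$. If $\rho>0$, the definition of the forecasts also gives $N_i+\hat H_i\le N_i/\rho$, so $\hat u_e\le x_e/\rho\le2w_e/\rho$. □

*Proof of Lemma 5.* We first show that some model in $\Omega$ is always accurate. Let $\omega_0$ be the true model with every parameter rounded down to a multiple of $1/J'$. Its costs are within $\zeta=(d+1)/J'$ of the true costs. Write $y_0=y_{\omega_0}$ and $c_0=c_{\omega_0}$.

Since $P(\omega_0)>0$, line 3 makes $y_0$ a minimizer of $\Phi_{\omega_0}(w+\cdot)$. So $y_0$ uses routes that are shortest for $c_0$, just as $y$ uses routes that are shortest for $c$. The demands of $\omega_0$ do not exceed the true demands, and they fall short by at most $W\zeta$ in total. Every shortest route costs at most $m$. Hence
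$$\langle c,y-y_0\rangle\le mW\zeta,\qquad\langle c_0,y_0-y\rangle\le0.$$
Let $c_e'=\ell_e(w_e+y_{0,e})$. Then $\|c'-c_0\|_\infty\le\zeta$, and so $\langle c-c',y-y_0\rangle\le3mW\zeta$. Each $\ell_e$ is nondecreasing and $d/(2W)$-Lipschitz, which gives $\|c-c'\|_2^2\le\frac32dm\zeta$. It follows that $\|c-c_0\|_\infty^2\le9dm\zeta$, and therefore
$$\sum_tD_{\omega_0}^t\le2mWT\cdot9dm\zeta\le1.\tag{15}$$

Next, define the excess loss
$$\Xi_\omega^t=\sum_{e,k}\big[(c_{e,k}^t-c_{\omega,e}^t)^2-(c_{e,k}^t-c_e^t)^2\big].$$
Then $P^{t+1}(\omega)\propto P^t(\omega)e^{-\Xi_\omega^t}$ and $\mathbb E_t\Xi_\omega^t=D_\omega^t$. With $s_e=c_e-c_{\omega,e}$, a report on edge $e$ contributes $s_e^2+2s_e(c_{e,k}-c_e)$ to the excess loss. By Hoeffding's lemma, the exponential of its negative has expectation at most $e^{-s_e^2/2}$. The $K_e$ are independent, and each is a sum of independent Bernoulli variables. Hence
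$$\mathbb E_te^{-\Xi_\omega^t}\le\prod_e\exp\big(-w_e(1-e^{-s_e^2/2})\big)\le e^{-D_\omega^t/4}\le1-\tfrac15\min\{1,D_\omega^t\}.$$
Using $\ln v\le v-1$, we get
$$\mathbb E_t\ln\sum_\omega P^t(\omega)e^{-\Xi_\omega^t}\le-\tfrac15\sum_\omega P^t(\omega)\min\{1,D_\omega^t\}.$$
The logarithms on the left telescope over $t$, and their sum is at least $-\ln|\Omega|-\sum_t\Xi_{\omega_0}^t$. By (15), the expectation of this lower bound is at least $-L$. This proves the lemma. □

*Proof of Lemma 11.* (a) Edge costs always lie in $[1/4,1/4+\beta]$. A direct route has at most $m$ edges, and a detour for the same pair has at least one more. The detour therefore costs at least $1/4-m\beta\ge1/8$ more, at any loads. Moving the detoured users continuously onto direct routes, with all other traffic fixed, lowers $\Phi$ by at least $\sigma/8$. The resulting load lies in $Q+Y$, so $r\ge\sigma/8$.

(b) By the same comparison, background drivers take only direct routes. The only direct route between the endpoints of an input gate is the gate itself. So each closed input gate carries at least $(15m-1)A$ users, and every closed gate of either type costs at least $1/4+(15m-1)\Delta$.

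Any other edge carries at most $2A$ users on direct routes, a load of at most $2A$ from detours, and at most $10A$ background drivers. It thus costs at most $1/4+14\Delta$. All direct routes from $s$ to $\tau$ have the same number of edges, and $14m\Delta<(15m-1)\Delta$. Hence every such route without closed gates is cheaper than every route with one. Routes without closed gates exist, and all of them pass through $v_b$.

(c) If $\sigma\ge A/2$, part (a) gives $r\ge A/16\ge\Delta A/2$. Otherwise, a wrong guess means that at least $A/4$ users of the pair $(s',\tau)$ take the direct route through $v_b$. Move $A/4$ of them continuously to the direct route through $v_{1-b}$, with all other traffic fixed.

By (b), the first route costs at least $1/2+10\Delta$ throughout the move. Each of the two edges of the second route carries at most $4A$ users and no background drivers, so that route costs at most $1/2+8\Delta$. The potential falls by at least $2\Delta\cdot A/4$, and hence $r\ge\Delta A/2$. □

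The last lemma is the standard second-order bound for exponential weights, with an allowance for rounding.

**Lemma 13** *Let $l^1,\dots,l^T\in[-1,1]^J$, and let $P_j^t\propto\exp(-\sum_{s<t}l_j^s)$. Suppose the distributions $\pi^t$ satisfy $\|\pi^t-P^t\|_1\le1/T$. Then, for every distribution $\pi^*$ on $[J]$,*
$$\sum_t\langle\pi^t-\pi^*,l^t\rangle\le\ln J+2+\sum_{t,j}\pi_j^t(l_j^t)^2.$$

*Proof of Lemma 13.* Since $e^{-v}\le1-v+v^2$ for $|v|\le1$,
$$\ln\sum_jP_j^te^{-l_j^t}\le-\langle P^t,l^t\rangle+\sum_jP_j^t(l_j^t)^2.$$
Summed over $t$, the left side equals $\ln\big(J^{-1}\sum_je^{-\sum_tl_j^t}\big)$, which is at least $-\ln J-\sum_t\langle\pi^*,l^t\rangle$. Replacing $P^t$ by $\pi^t$ changes each of the two sums on the right by at most $1$ in total. □
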